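\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pick}{\textsc{Pick}}

\title{Adaptive Submodular Meta-Learning with Ratios $1-1/\eu$ and $1/\eu$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive submodular meta-learning, $l$ items are fixed before the task is known. Another $k-l$ items are then chosen one at a time, using the task and the random states of the items already chosen. Tang and Yuan obtained approximation ratios $1/2$ for monotone tasks and $1/32$ for non-monotone tasks. We obtain $1-(1-1/k)^k$ and $(1-1/k)^{k-1}$, up to sampling error, for every $0<l<k$ and arbitrarily correlated states. In the monotone case this gives a polynomial-time $(1-1/\eu)$-approximation, and no better constant is possible unless $\mathrm{NP}=\mathrm{RP}$. In the non-monotone case it gives a $1/\eu$-approximation, which runs in polynomial time if the prior is listed explicitly or the marginal utilities are polynomially bounded relative to the optimum. Both policies make $O(n(k-l))$ expected queries at test time, where $n$ is the number of items.
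\end{abstract}

\section{Introduction}
Meta-learning uses past tasks to prepare a starting point from which a new task can be solved cheaply \citep{finn}. In the discrete version of \citet{adibi}, tasks are submodular functions. The starting point is a set of $l$ items, and each task extends it to $k$ items. \citet{tangyuan} added uncertainty to this model: an item has a random state that is revealed when it is selected, tasks are adaptive submodular, and the extension is chosen adaptively. A firm might, for instance, hire $l$ influencers for all of its products, and recruit $k-l$ more for each product as its campaign unfolds.

The policies of \citet{tangyuan} build the initial set greedily, as though nothing would follow it. Their main theorem gives ratio $1/2$ for monotone tasks, and this is tight for their policy (Remark~\ref{rem:tight}). For non-monotone tasks they obtain $1/32$, with better constants when $l=1$ or $k-l=1$. In contrast, the ratios $1-1/\eu$ and $1/\eu$ are known when $l=0$. We show that these two ratios can be reached for every $l$.

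Our policies select the initial set in one batch, but then \emph{replay} it, reading its states one at a time. The task-specific selections are inserted into the replay at random times, one in each of $k-l$ equal windows. Training chooses each initial item against the distribution of these times. The budgets hold in every run, and no item is ever removed. The results are as follows.

\begin{itemize}
\item For monotone tasks we obtain $1-(1-1/k)^k$ up to sampling error (Theorem~\ref{thm:mon}). For the problem of \citet{tangyuan}, this yields the optimal constant $1-1/\eu$ in polynomial time (Corollary~\ref{cor:mon}). Neither $l$ nor $k-l$ needs to be large.
\item For non-monotone tasks we obtain $(1-1/k)^{k-1}>1/\eu$ up to sampling error (Theorem~\ref{thm:non} and Corollary~\ref{cor:non}). We assume neither independent states nor pointwise submodularity.
\item Both theorems hold for any task distribution that can be sampled, so they also bound the utility on unseen tasks. The expected number of queries at test time has the same order as in \citet{tangyuan}.
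\end{itemize}

The price is paid in training, which samples from the prior and is much slower than a single greedy pass. The paper is theoretical and reports no experiments.

\section{Related Work}
The closest work is \citet{tangyuan}, and we know of no later improvement of its ratios. For deterministic states and monotone tasks, \citet{adibi} give a deterministic $0.53$-approximation. They also show that randomly interleaving shared and task-specific greedy steps gives $1-1/\eu-o(1)$ when both $l$ and $k-l$ grow. The idea of interleaving is theirs. Their problem can also be written as monotone submodular maximization over a partition matroid on copies of the items. Continuous greedy \citep{ccpv} and the Poisson process of \citet{poisson} therefore apply to it. These methods round or exchange items. They do not carry over directly to our setting, where removing an initial item removes an observation on which later decisions depend. \citet{asadpour} handle matroids for stochastic submodular functions, but they require independent states.

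For a single task with $l=0$, \citet{golovin} prove the ratio $1-1/\eu$ in the monotone case. In the non-monotone case, \citet{gotovos} and \citet{tang} adapt the random greedy algorithm of \citet{bfns}. The latter analysis gives $(1-1/k)^{k-1}$ without pointwise submodularity. Batched policies such as those of \citet{esfandiari} choose their own batch sizes and know the task from the start.

We borrow several standard tools. Enumerating a few items of an optimal solution is a classical device; see \citet{sviridenko}. The discarded draw in Section~\ref{sec:non} imitates the damping in measured continuous greedy \citep{fns}. Using one online learner per greedy step goes back to \citet{streeter}, and our learner is that of \citet{zinkevich}. Replacing a fixed point by a random iterate is in the spirit of the expected fixed points of \citet{zhang}.

\section{Preliminaries}
We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The indicator vector of a set $X$ is $\one_X$.

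\subsection{Items, States and Tasks}
Let $E$ be a set of $n\ge2$ items and $O$ a finite set of states. The realization $\Phi:E\to O$ is drawn from a prior $p$, which need not be a product distribution. A partial realization $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$ of the items. We consider only those of positive probability, and write $\Phi\sim\psi$ if $\Phi$ extends $\psi$. The symbol $\bot$ denotes a null item. We put $A+e=A\cup\{e\}$ and $A+\bot=A$, and every quantity indexed by items is zero at $\bot$.

Task $i$ has a utility $f^i:2^E\times O^E\to\mathbb R_{\ge0}$. The test task $I$ is drawn from a distribution $\theta$, independently of $\Phi$. In the \emph{empirical case}, which is the problem solved by \citet{tangyuan}, $\theta$ is uniform on $m$ given tasks.

\subsection{Adaptive Submodularity and Monotonicity}
The marginal utility of an item is
\[
\Delta_i(e\mid\psi)=\Ex\big[f^i(\mathrm{dom}(\psi)+e,\Phi)-f^i(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].
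\]
It is zero for $e\in\mathrm{dom}(\psi)$. Throughout, every task is \emph{adaptive submodular} \citep{golovin}: $\Delta_i(e\mid\psi)\ge\Delta_i(e\mid\psi')$ whenever $\psi'$ extends $\psi$ and $e\notin\mathrm{dom}(\psi')$. A task is \emph{adaptive monotone} if all its marginal utilities are nonnegative.

\subsection{Problem Statement}
Fix $0<l<k$ and let $r=k-l$. A feasible policy first selects a set $S$ of at most $l$ items, independently of $(I,\Phi)$. It then learns $I$ and the states of $S$, and adaptively selects at most $r$ further items. Its expected utility is $f_{avg}(\pi)$, where the expectation includes the randomness of training. Allowing $|S|<l$ corresponds to the dummy items of \citet{tangyuan}. For monotone tasks one can instead pad $S$ with items whose states are ignored.

Fix a deterministic optimal policy, and assume that its value $\OPT$ is finite. It selects $A^o=S^o\cup P^o$, where $S^o$ is its initial set and $P^o$ is a random set of at most $r$ items outside $S^o$.

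An algorithm may query $\Delta_i(e\mid\psi)$, and during training it may sample from $\theta$ and from the known prior $p$. Sampling errors are measured against a given bound $B$ on all the values $|\Delta_i(e\mid\psi)|$.

\begin{remark}\label{rem:tight}
The two-phase greedy policy of \citet{tangyuan} does not achieve any constant above $1/2$. Take deterministic states, $r=1$ and $m=l$. Let $E$ be the disjoint union of $P$, $Q$ and $\{c_1,\dots,c_l\}$, where $|P|=|Q|=l$, and let
\[
f^i(X)=|X\cap P|+\min\{l,\ |X\cap Q|+l\cdot\one[c_i\in X]\}.
\]
If ties favor $Q$, greedy training returns $Q$ and the final value is $l+1$. Starting from $P$ gives $2l$.
\end{remark}

\subsection{Adapted Sets}
Let $R$ collect the algorithm's training samples and coins. It is independent of $(I,\Phi)$. For a random set $A$, write
\[
F(A)=\Ex f^I(A,\Phi),\qquad \Delta(e\mid A)=\Delta_I(e\mid\Phi|_A).
\]
The first is a number and the second is a random variable.

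Call $A=A(I,R,\Phi)$ \emph{adapted} if changing $\Phi$ outside $A$ does not change $A$. Call a quantity \emph{determined by $A$} if it is a function of $(I,R,\Phi|_A)$. Unions of adapted sets are adapted. If $A\subseteq A'$ are both adapted, anything determined by $A$ is determined by $A'$. For adapted $A$, the law of $\Phi$ given $(I,R,\Phi|_A)$ is the prior conditioned on the observed states. Hence, if the item $e$ is determined by $A$, then $A+e$ is adapted and
\begin{equation}\label{eq:step}
F(A+e)-F(A)=\Ex\,\Delta(e\mid A).
\end{equation}

\begin{lemma}\label{lem:basic}
Every adapted set $A$ satisfies
\[
\text{\rm(i)}\ \ F(A\cup A^o)\le F(A)+\Ex\sum_{e\in A^o}\Delta(e\mid A),
\qquad
\text{\rm(ii)}\ \ \Ex\sum_{e\in E}\Delta(e\mid A)^-\le F(A).
\]
\end{lemma}
\begin{proof}
For (i), add the items of $A^o$ to $A$ in the order in which the optimal policy selects them. Equation \eqref{eq:step} applies at each step. By adaptive submodularity, the marginal utility of the added item $e$ is at most $\Delta(e\mid A)$.

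For (ii), the set $X=\{e:\Delta(e\mid A)<0\}$ is determined by $A$. Adding its items in a fixed order gives $0\le F(A\cup X)\le F(A)+\Ex\sum_{e\in X}\Delta(e\mid A)$.
\end{proof}

\section{Two-phase Replay Policy for Monotone Case}\label{sec:mon}
We begin with the schedule, which both of our policies use. Let $L=\max\{1,l-4\}$. Divide $[0,1]$ into $L$ equal \emph{blocks}, and also into $r$ equal \emph{windows}. The intervals of the common refinement are called \emph{cells}. If $L=r=1$, split the only cell in half. Number the cells $1,\dots,N$ from left to right, and let $\delta_j$ be the length of cell $j$. Then
\begin{equation}\label{eq:cells}
2\le N\le k,\qquad \sum_j\delta_j=1,\qquad \delta_j\le\delta_1\le\tfrac12 .
\end{equation}
Let $C_a$ be the set of cells in block $a$ and let $j_a$ be the last of them, with $j_0=0$. A \emph{random cell} of a window equals each of its cells $j$ with probability $r\delta_j$.

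The initial set is $S=Z+s_1+\dots+s_L$. It consists of a \emph{seed} $Z$ with $|Z|\le\min\{4,l\}$ and one item, possibly null, per block. If $l\le4$ we always set $s_1=\bot$, so $|S|\le l$ in all cases. Algorithm~\ref{alg:replay} describes the replay for a given selection rule $\Pick$.

\begin{algorithm}[ht]
\caption{Replay}\label{alg:replay}
\begin{algorithmic}[1]
\STATE $A_0\leftarrow Z$. Independently for each window $b$, draw a random cell $\tau_b$ of that window.
\FOR{$j=1,\dots,N$}
\STATE $e_j\leftarrow\Pick(j)$ if $j\in\{\tau_1,\dots,\tau_r\}$; otherwise $e_j\leftarrow\bot$.
\STATE $A'_j\leftarrow A_{j-1}+e_j$.
\STATE $A_j\leftarrow A'_j+s_a$ if $j=j_a$ for some $a$; otherwise $A_j\leftarrow A'_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose that cell $j$ lies in window $b$, whose first cell is $c$. Define
\[
K_j=A_{c-1}\cup\{s_a:\ c\le j_a<j,\ s_a\ne\bot\}.
\]
This set does not depend on $\tau_b$ or on any coin used in window $b$. Moreover,
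\begin{equation}\label{eq:K}
A_{j-1}=K_j+g_j,\qquad\text{where } g_j=e_{\tau_b}\text{ if }\tau_b<j,\text{ and }g_j=\bot\text{ otherwise.}
\end{equation}
In particular, $A_{j-1}=K_j$ whenever $\tau_b=j$. Our rules $\Pick(j)$ read only the states of $K_j$, so all the sets in the replay are adapted.

In the monotone policy $\pi^{\rm mon}$, $\Pick(j)$ returns an item that maximizes $\Delta(e\mid K_j)$. A \emph{simulation} means a replay with a fresh task, a fresh realization and fresh coins. The policy has a sample size $T$ and two phases.

\begin{itemize}
\item \textbf{Initialization Phase.} For every possible seed $Z$, choose $s_1,\dots,s_L$ in order (unless $l\le4$). To choose $s_a$, run $T$ simulations as far as $A'_{j_a}$, which requires only $s_1,\dots,s_{a-1}$. Take the item $e$ with the largest sample mean of $\Delta(e\mid A'_{j_a})$. Finally, score the plan obtained from each seed on $T$ complete simulations, and keep the plan with the best mean score. The score of a simulation is the sum of the marginal utilities of all its items, in order of insertion.
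\item \textbf{Execution Phase.} Select $S$ in one batch. Run the replay on the test task, selecting each $e_j$ that has not already been selected. This adds at most $r$ items, and the final set is $A_N$.
\end{itemize}

We use the following standard consequence of Hoeffding's lemma. Suppose that each of $J$ means is estimated from $T$ independent samples in $[-c,c]$. Then choosing the largest estimate loses at most
\begin{equation}\label{eq:hoeff}
3c\sqrt{\ln(2J)/T}
\end{equation}
in expectation against the largest mean. A score lies in $[-kB,kB]$, and by \eqref{eq:step} its mean is the value of the plan minus $F(\emptyset)$. The final comparison therefore loses $O(kB\sqrt{(\log n)/T})$, and it suffices to analyze one good seed. Three lemmas do so. The first two do not use monotonicity.

\begin{lemma}\label{lem:seed}
There is a seed $Z\subseteq S^o$ such that $|S^o\setminus Z|\le(l-4)^+$ and $F(Z+e)-F(Z)\le F(Z)/4$ for every $e\in S^o$.
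\end{lemma}
\begin{proof}
If $|S^o|\le4$, take $Z=S^o$. Otherwise let $Z$ consist of four items of $S^o$ chosen greedily for $F$. On deterministic sets $F$ is submodular, by \eqref{eq:step} and adaptive submodularity. So for $e\in S^o\setminus Z$, the difference $F(Z+e)-F(Z)$ is at most each of the four greedy increments. These increments sum to $F(Z)-F(\emptyset)\le F(Z)$.
\end{proof}

From now on we consider the plan trained from this seed, and its replay on $(I,\Phi)$. Define
\[
H_j=F(A_j),\quad W_j=F(A_j\cup A^o),\quad
x_j=\Ex\sum_{e\in S^o}\Delta(e\mid A_j),\quad
y_j=\Ex\sum_{e\in P^o}\Delta(e\mid A_j).
\]
Lemmas~\ref{lem:basic} and~\ref{lem:seed} give
\begin{equation}\label{eq:facts}
W_j\le H_j+x_j+y_j,\qquad x_0^+\le LH_0/4,\qquad W_0=\OPT .
\end{equation}
Let $\omega_j=\prod_{t>j}(1-\delta_t)$. These weights increase to $\omega_N=1$. Since $1-\delta\ge4^{-\delta}$ on $[0,1/2]$, we have $\omega_0\ge1/4$.

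\begin{lemma}\label{lem:account}
Let $\eta\ge0$, and suppose that the following hold.
\begin{enumerate}
\item[\rm(A)] For every block $a$,
\[
\sum_{j\in C_a}\omega_j(H_j-H_{j-1})\ \ge\ \sum_{j\in C_a}\omega_j\delta_jy_{j-1}+\frac{\omega_{j_a}}{L}\,x_{j_a}^+-\eta .
\]
\item[\rm(B)] $x_j\le x_{j-1}+\eta$ if $j$ is the last cell of a block, and $x_j\le x_{j-1}$ otherwise.
\end{enumerate}
Then $H_N\ge\sum_{j=1}^N\omega_j\delta_jW_{j-1}-k\eta$.
\end{lemma}
\begin{proof}
Since $\omega_{j-1}=(1-\delta_j)\omega_j$, telescoping gives
\[
H_N-\omega_0H_0=\sum_j\omega_j(H_j-H_{j-1}+\delta_jH_{j-1}).
\]
Put $\xi_a=x_{j_a}^+$. Apply (A), and then $H_{j-1}+y_{j-1}\ge W_{j-1}-x_{j-1}$, to get
\[
H_N\ge\omega_0H_0+\sum_j\omega_j\delta_jW_{j-1}
-\sum_{a=1}^L\Big[\sum_{j\in C_a}\omega_j\delta_jx_{j-1}-\frac{\omega_{j_a}\xi_a}{L}\Big]-L\eta .
\]
By (B), $x_{j-1}\le\xi_{a-1}$ for $j\in C_a$, and $\xi_{a-1}-\xi_a+\eta\ge0$. Also $\omega_j\le\omega_{j_a}\le1$ on $C_a$, and $\sum_{j\in C_a}\delta_j=1/L$. The $a$-th bracket is therefore at most
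\[
\frac{\omega_{j_a}}L(\xi_{a-1}-\xi_a)\le\frac1L(\xi_{a-1}-\xi_a+\eta).
\]
The brackets sum to at most $\xi_0/L+\eta\le H_0/4+\eta\le\omega_0H_0+\eta$. Since $L+1\le k$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:monAB}
If the tasks are adaptive monotone, the plan trained by $\pi^{\rm mon}$ satisfies {\rm(A)} and {\rm(B)} with $\eta=3B\sqrt{\ln(2n)/T}$.
\end{lemma}
\begin{proof}
Marginal utilities are nonnegative, so $\Delta(e\mid A)$ is nonincreasing in $A$ even when $e$ enters $A$. Hence $x_j$ and $y_j$ are nonnegative and nonincreasing. This proves (B).

Let cell $j$ lie in window $b$. The event $\tau_b=j$ has probability $r\delta_j$ and is independent of $(I,\Phi,K_j)$. By \eqref{eq:step} and \eqref{eq:K},
\begin{equation}\label{eq:mon1}
F(A'_j)-H_{j-1}=r\delta_j\,\Ex\max_e\Delta(e\mid K_j)
\ge r\delta_j\,\Ex\max_e\Delta(e\mid A_{j-1})\ge\delta_jy_{j-1}.
\end{equation}
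Next suppose $l>4$, and condition on $s_1,\dots,s_{a-1}$. By \eqref{eq:hoeff}, the expected gain of $s_a$ is within $\eta$ of the largest conditional mean of $\Delta(e\mid A'_{j_a})$. These means are nonnegative and vanish on $Z$, and $|S^o\setminus Z|\le L$. Removing the conditioning gives
\begin{equation}\label{eq:mon2}
H_{j_a}-F(A'_{j_a})\ge\frac1L\,\Ex\sum_{e\in S^o}\Delta(e\mid A'_{j_a})-\eta\ge\frac{x_{j_a}}L-\eta .
\end{equation}
If $l\le4$, then $Z=S^o$ and \eqref{eq:mon2} is trivial. Multiply \eqref{eq:mon1} by $\omega_j$ and \eqref{eq:mon2} by $\omega_{j_a}$, and sum over the block to obtain (A).
\end{proof}

The first main result follows from these lemmas.

\begin{theorem}\label{thm:mon}
Let the tasks be adaptive submodular and adaptive monotone, and let $\epsilon\in(0,1)$. For a suitable $T=O(k^2\epsilon^{-2}\log n)$,
\[
f_{avg}(\pi^{\rm mon})\ge\Big(1-\big(1-\tfrac1k\big)^k\Big)\OPT-\epsilon B .
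\]
Training takes polynomial time and $O(n^5k^2T)$ queries. Execution takes at most $n(k-l)$ queries.
\end{theorem}
\begin{proof}
Add the items of $A_j$ to $A^o$ in replay order. By \eqref{eq:step} and monotonicity, $W_j\ge\OPT$. By the AM--GM inequality and \eqref{eq:cells},
\[
\sum_j\omega_j\delta_j=1-\omega_0\ge1-(1-1/N)^N\ge1-(1-1/k)^k .
\]
Now apply Lemmas~\ref{lem:account} and~\ref{lem:monAB}. The error $k\eta$ and the loss in the final comparison are both $O(kB\sqrt{(\log n)/T})$. There are $O(n^4)$ seeds, each needs $O(kT)$ simulations, and each simulation needs $O(nk)$ queries. Execution calls $\Pick$ exactly $r$ times.
\end{proof}

\begin{corollary}\label{cor:mon}
In the empirical case with monotone tasks, the ratio $1-1/\eu$ is achieved in time polynomial in $n$, $k$ and $m$. No larger constant is achievable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}
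\begin{proof}
We may take $B=\max_{i,e}\Delta_i(e\mid\emptyset)$, which is at most $m\,\OPT$. For $k\ge2$ we have $(1-1/k)^k\le\eu^{-1-1/(2k)}\le1/\eu-1/(7k)$. So $\epsilon=1/(7km)$ suffices.

With one task and one state, the problem is to maximize a monotone submodular function over sets of size at most $k$, whatever $l$ is. This includes maximum coverage, which is NP-hard to approximate within any constant above $1-1/\eu$ \citep{feige}.
\end{proof}

\begin{remark}
The factor $n^4$ can be saved at a small loss. Take $Z=\emptyset$ and $L=l$, and train all $l$ items $s_a$ as above. Inequalities \eqref{eq:mon1} and \eqref{eq:mon2} still hold, and they give
\[
H_{j_a}-H_{j_{a-1}}\ge(x_{j_a}+y_{j_a})/l-\eta\ge(\OPT-H_{j_a})/l-\eta .
\]
Hence $H_N\ge(1-(1+1/l)^{-l})\OPT-l\eta$. This coefficient is $1-1/\eu-O(1/l)$ for every $k$, and it is at least $5/9$ when $l\ge2$.
\end{remark}

\section{Two-phase Randomized Replay Policy for Non-Monotone Case}\label{sec:non}
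Without monotonicity, $W_j$ can decrease, so we must limit the rate at which any one item is selected. An item can enter either as some $s_a$ or as some $e_j$. We make these two routes share one unit of capacity. Each block $a$ receives a vector
\[
u_a\in\mathcal U=\Big\{u\in[0,1]^E:\ \sum_eu_e\le L\Big\}.
\]
Item $e$ has capacity $u_{a,e}$ for the first route and $1-u_{a,e}$ for the second. For $w\in\mathbb R^E$, let
\begin{equation}\label{eq:Y}
\begin{split}
Y(u,w)&=\max\Big\{\langle v,w\rangle:\ 0\le v_e\le1-u_e\text{ for all }e,\ \sum_ev_e\le r\Big\}\\
&=\min_{\lambda\ge0}\Big\{r\lambda+\sum_e(1-u_e)(w_e-\lambda)^+\Big\},
\end{split}
\end{equation}
where the second line is linear programming duality. Let $v(u,w)$ be the maximizer that fills the coordinates with $w_e>0$ in decreasing order of $w_e$, with a fixed rule for ties. It vanishes wherever $w_e\le0$. By \eqref{eq:Y}, $Y$ is concave in $u$, and an optimal $\lambda$ gives the supergradient $(-(w_e-\lambda)^+)_{e\in E}$.

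The policy $\pi^{\rm non}$ uses the rule in Algorithm~\ref{alg:pick}. The item $g$ returned by the recursive call is not selected, and its state is not observed.

\begin{algorithm}[ht]
\caption{$\Pick(j)$ for a cell $j$ in block $a$ and window $b$}\label{alg:pick}
\begin{algorithmic}[1]
\STATE Draw a fresh random cell $j'$ of window $b$.
\STATE If $j'<j$, let $g\leftarrow\Pick(j')$, using fresh coins; otherwise $g\leftarrow\bot$.
\STATE $w_e\leftarrow\Delta(e\mid K_j)\,\one[e\ne g]$ for all $e\in E$.
\STATE Return each $e$ with probability $v_e(u_a,w)/r$, and $\bot$ with the remaining probability.
\end{algorithmic}
\end{algorithm}

The replay as far as $A'_{j_a}$ uses only the \emph{prefix} $(Z,u_1,s_1,\dots,u_{a-1},s_{a-1})$ and the vector $u_a$. Such a partial replay defines vectors $w^j$ for $j\in C_a$, and a function $\Gamma$ on $\mathcal U$:
\begin{align*}
w^j_e&=\Delta(e\mid K_j)\,\one[e\notin A_{j-1}],\\
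\Gamma(u)&=\sum_{j\in C_a}\omega_j\delta_jY(u,w^j)+\frac{\omega_{j_a}}L\sum_eu_e\,\Delta(e\mid A'_{j_a}).
\end{align*}
The replay is held fixed when the argument $u$ varies. Thus $\Gamma$ is concave, and the supergradients given by \eqref{eq:Y} have Euclidean norm at most $G=2B\sqrt n/L$.

\begin{itemize}
\item \textbf{Initialization Phase.} Seeds are enumerated and the resulting plans are compared as in Section~\ref{sec:mon}. If $l\le4$, set $u_1=0$ and $s_1=\bot$. Otherwise perform the following steps for $a=1,\dots,L$.
\begin{enumerate}
\item Put $u^1=0$. For $t=1,\dots,T$, run one simulation with $u^t$ in place of $u_a$, obtaining a function $\Gamma^t$. Take a step of size $\alpha=\sqrt L/(G\sqrt T)$ along its supergradient at $u^t$, and project onto $\mathcal U$ to get $u^{t+1}$.
\item Let $u_a=u^t$ for a uniformly random $t\in\{1,\dots,T\}$.
\item Run $T$ new simulations with $u_a$, and let $\hat\mu_e$ be the sample mean of $\Delta(e\mid A'_{j_a})$. Set $s_a=e$ with probability $u_{a,e}\one[\hat\mu_e\ge0]/L$, and $s_a=\bot$ with the remaining probability.
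\end{enumerate}
\item \textbf{Execution Phase.} Select $S$ in one batch, and run the replay with Algorithm~\ref{alg:pick}.
\end{itemize}

Step 1 is online gradient ascent. For any sequence of concave functions whose supergradients have norm at most $G$, its regret against $o\in\mathcal U$ is at most $\|o-u^1\|^2/(2\alpha)+\alpha TG^2/2$ \citep{zinkevich}. This holds on every sample path, so $\Gamma^t$ may depend on $u^t$. Since $\|o\|^2\le L$,
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\big(\Gamma^t(o)-\Gamma^t(u^t)\big)\le2B\sqrt{n/T}.
\end{equation}

We again analyze the seed of Lemma~\ref{lem:seed}, with the notation of Section~\ref{sec:mon}. For $j\in C_a$, put $v^j=v(u_a,w^j)$. The analysis consists of four lemmas. The first explains the recursive call.

\begin{lemma}\label{lem:law}
If the vector $h\in\mathbb R^E$ is a bounded function of $(I,\Phi,K_j)$, then $\Ex\,h_{e_j}=\delta_j\,\Ex\langle v^j,h\rangle$.
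\end{lemma}
\begin{proof}
Let $j$ lie in window $b$. Condition on the plan, on $(I,\Phi)$ and on the coins of all earlier windows. This fixes $h$ and all the sets $K_{j'}$ in window $b$.

The item $g$ in $\Pick(j)$ and the item $g_j$ in \eqref{eq:K} are produced by the same experiment: draw a random cell of the window, and call $\Pick$ there if it precedes $j$. So they have the same conditional law. Since $\Delta(\cdot\mid K_j)$ vanishes on $K_j$, \eqref{eq:K} gives $w^j_e=\Delta(e\mid K_j)\one[e\ne g_j]$. Hence the vector $w$ in $\Pick(j)$ has the same conditional law as $w^j$.

The event $\tau_b=j$ is independent of the coins of $\Pick(j)$. The conditional probability of $e_j=e$ is therefore $r\delta_j$ times the conditional mean of $v^j_e/r$. Multiply by $h_e$, sum over $e$ and remove the conditioning.
\end{proof}

\begin{lemma}\label{lem:nonAB}
The plan trained by $\pi^{\rm non}$ satisfies {\rm(A)} and {\rm(B)} with $\eta=4B\sqrt{n/T}$.
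\end{lemma}
\begin{proof}
Fix a block $a$. If $e_j\ne\bot$, then $A_{j-1}=K_j$. Also, $w^j$ agrees with $\Delta(\cdot\mid K_j)$ on the support of $v^j$. So \eqref{eq:step} and Lemma~\ref{lem:law} give
\begin{equation}\label{eq:gain}
F(A'_j)-H_{j-1}=\delta_j\,\Ex\,Y(u_a,w^j)\qquad(j\in C_a).
\end{equation}
By adaptive submodularity, $w^j_e\ge\Delta(e\mid A_{j-1})$ for every $e$; both sides vanish on $A_{j-1}$. Let $o$ be either $0$ or $\one_{S^o\setminus Z}$. Then $o\in\mathcal U$, and $\one_{P^o}$ is feasible in the maximization that defines $Y(o,w^j)$. Hence
\begin{equation}\label{eq:comp}
\Ex\,Y(o,w^j)\ge y_{j-1}.
\end{equation}
If $l\le4$, then $u_1=0$, $s_1=\bot$ and all $x_j$ vanish, so \eqref{eq:gain} and \eqref{eq:comp} finish the proof.

Assume now that $l>4$. Write $A'=A'_{j_a}$, $x'=\Ex\sum_{e\in S^o}\Delta(e\mid A')$ and $\zeta=B/\sqrt T$. Condition on the prefix and on $u_a$. Then $s_a$ is independent of $(I,\Phi,A')$. If $\mu_e$ is the conditional mean of $\Delta(e\mid A')$, the conditional mean of $|\hat\mu_e-\mu_e|$ is at most $\zeta$. We always have $\one[\hat\mu_e\ge0]\,\mu_e\ge\mu_e^+-|\hat\mu_e-\mu_e|$. Since $\sum_eu_{a,e}\le L$, every fixed $X\subseteq E$ satisfies
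\begin{equation}\label{eq:filter}
\Ex\big[\one[s_a\in X]\,\Delta(s_a\mid A')\big]\ge\frac1L\,\Ex\sum_{e\in X}u_{a,e}\,\mu_e^+-\zeta .
\end{equation}

\emph{Proof of} (B). For any set $A$ and item $z$, adaptive submodularity gives
\[
\sum_{e\in S^o}\Delta(e\mid A+z)\le\sum_{e\in S^o}\Delta(e\mid A)-\one[z\in S^o]\,\Delta(z\mid A).
\]
Every non-null $e_j$ has positive marginal utility, so adding it does not increase this sum. For $z=s_a$, \eqref{eq:filter} with $X=S^o$ gives $x_{j_a}\le x'+\zeta$. This proves (B).

\emph{Proof of} (A). Let $\Gamma$ be the function defined by the test replay in block $a$. By \eqref{eq:gain}, and by \eqref{eq:filter} with $X=E$,
\[
\sum_{j\in C_a}\omega_j(H_j-H_{j-1})\ge\Ex\,\Gamma(u_a)-\zeta .
\]
Given the prefix, $\Gamma$ is generated from $u_a$ exactly as $\Gamma^t$ is generated from $u^t$. So the pair $(u_a,\Gamma)$ has the law of $(u^t,\Gamma^t)$ for a uniformly random $t$. By \eqref{eq:regret}, $\Ex\,\Gamma(u_a)\ge\Ex\,\Gamma(o)-2\zeta\sqrt n$ for every fixed $o\in\mathcal U$. Take $o=\one_{S^o\setminus Z}$ if $x'>0$, and $o=0$ otherwise. By \eqref{eq:comp},
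\[
\Ex\,\Gamma(o)\ge\sum_{j\in C_a}\omega_j\delta_jy_{j-1}+\frac{\omega_{j_a}}L(x')^+ .
\]
Finally, $(x')^+\ge x_{j_a}^+-\zeta$. The errors total at most $2\zeta+2\zeta\sqrt n\le\eta$.
\end{proof}

It remains to control $W_j$. Put $\gamma_j=W_j-(1-\delta_j)W_{j-1}$. For a single task with $l=0$, the analogous terms are all nonnegative \citep[Lemma~1]{tang}. Here $\gamma_j$ may be negative at the end of a block, but the earlier cells of the block make up for it.

\begin{lemma}\label{lem:harm}
For every $j$, we have $\sum_{t\le j}\gamma_t\ge0$.
\end{lemma}
\begin{proof}
Fix a block $a$. It suffices to show that $\gamma_j\ge0$ for $j\in C_a\setminus\{j_a\}$, and that $\sum_{j\in C_a}\gamma_j\ge0$.

Let $h_e(A)=\Delta(e\mid A\cup A^o)^-$. Adaptive submodularity and Lemma~\ref{lem:basic}(ii) give
\begin{align}
h_e(A)&\le h_e(\tilde A)&&\text{if }A\subseteq\tilde A\text{ and }e\notin\tilde A,\label{eq:h1}\\
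\Ex\sum_eh_e(A)&\le F(A\cup A^o)&&\text{if }A\text{ is adapted.}\label{eq:h2}
\end{align}
Write $A'=A'_{j_a}$. For $j\in C_a$, define
\begin{align*}
c_j&=\Ex\big[\Delta(e_j\mid A_{j-1}\cup A^o)^+\big],& d_j&=\Ex\,h_{e_j}(A_{j-1}),\\
q_j&=\Ex\sum_e(1-u_{a,e})\,h_e(A_{j-1}),& \bar q&=\Ex\sum_eu_{a,e}\,h_e(A'),
\end{align*}
and let $D=\sum_{j\in C_a}c_j\ge0$. By \eqref{eq:step}, $F(A'_j\cup A^o)-W_{j-1}=c_j-d_j$.

Since $A_{j-1}=K_j$ when $e_j\neq\bot$, Lemma~\ref{lem:law} gives $d_j=\delta_j\,\Ex\langle v^j,h(K_j)\rangle$. The vector $v^j$ vanishes on $A_{j-1}$ and satisfies $v^j_e\le1-u_{a,e}$. So \eqref{eq:h1} and \eqref{eq:h2} yield
\begin{equation}\label{eq:d}
d_j\le\delta_jq_j\le\delta_jW_{j-1}.
\end{equation}
This proves $\gamma_j\ge0$ for $j\ne j_a$.

Given the prefix and $u_a$, the item $s_a$ is independent of $(I,\Phi,A')$ and equals $e$ with probability at most $u_{a,e}/L$. Hence $W_{j_a}\ge F(A'\cup A^o)-\bar q/L$. Together with \eqref{eq:d} and $\sum_{j\in C_a}\delta_j=1/L$, this gives
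\begin{equation}\label{eq:block}
\sum_{j\in C_a}\gamma_j=W_{j_a}-W_{j_{a-1}}+\sum_{j\in C_a}\delta_jW_{j-1}
\ge D-\sum_{j\in C_a}\delta_j\,(q_j+\bar q-W_{j-1}).
\end{equation}

For $j\in C_a$ and $e\in E$, we claim that in every run
\[
h_e(A_{j-1})\le h_e(A')+\sum_{t=j}^{j_a}\one[e_t=e]\,h_e(A_{t-1}).
\]
If $e\in A_{j-1}$, the left side is zero. If $e\notin A'$, apply \eqref{eq:h1} with $\tilde A=A'$. Otherwise $e$ first enters as $e_t$ for some $j\le t\le j_a$, and \eqref{eq:h1} applies with $\tilde A=A_{t-1}$. This proves the claim.

The right side of the claim is also at least $h_e(A')$. It therefore bounds the convex combination $(1-u_{a,e})h_e(A_{j-1})+u_{a,e}h_e(A')$. Sum over $e$, take expectations and use \eqref{eq:h2}:
\[
q_j+\bar q\le F(A'\cup A^o)+\sum_{t=j}^{j_a}d_t=W_{j-1}+\sum_{t=j}^{j_a}c_t\le W_{j-1}+D .
\]
So the right side of \eqref{eq:block} is at least $D-D/L\ge0$.
\end{proof}

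\begin{lemma}\label{lem:sum}
$\sum_{j=1}^N\omega_j\delta_jW_{j-1}\ge(1-1/k)^{k-1}\,\OPT$.
\end{lemma}
\begin{proof}
Let $V_j=\omega_j\sum_{t>j}\delta_t/(1-\delta_t)$. Then $V_N=0$ and $V_{j-1}=\omega_j\delta_j+(1-\delta_j)V_j$. Consequently
\[
\sum_j\omega_j\delta_jW_{j-1}=\sum_j\big(V_{j-1}W_{j-1}-V_jW_j+V_j\gamma_j\big)=V_0\,\OPT+\sum_jV_j\gamma_j .
\]
For $j\ge1$, \eqref{eq:cells} gives $\sum_{t>j}\delta_t/(1-\delta_t)\le\sum_{t>1}\delta_t/(1-\delta_1)=1$. Thus $V_{j-1}-V_j=\delta_j(\omega_j-V_j)\ge0$. Summation by parts and Lemma~\ref{lem:harm} now give
\[
\sum_jV_j\gamma_j=\sum_{j=1}^{N-1}(V_j-V_{j+1})\sum_{t\le j}\gamma_t\ge0 .
\]
Finally, apply the weighted AM--GM inequality, then the convexity of $z\ln z$, and then $N\le k$:
\[
V_0=\omega_0\sum_t\frac{\delta_t}{1-\delta_t}\ge\prod_t(1-\delta_t)^{1-\delta_t}\ge\Big(1-\frac1N\Big)^{N-1}\ge\Big(1-\frac1k\Big)^{k-1}.\qedhere
\]
\end{proof}

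Combining the lemmas gives the second main result.

\begin{theorem}\label{thm:non}
Let the tasks be nonnegative and adaptive submodular, and let $\epsilon\in(0,1)$. For a suitable $T=O(nk^2\epsilon^{-2})$,
\[
f_{avg}(\pi^{\rm non})\ge\big(1-\tfrac1k\big)^{k-1}\OPT-\epsilon B .
\]
Training takes polynomial time and $O(n^5k^2T)$ queries. Execution takes at most $2n(k-l)$ queries in expectation.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:account}, \ref{lem:nonAB} and~\ref{lem:sum} give $H_N\ge(1-1/k)^{k-1}\OPT-4kB\sqrt{n/T}$. The final comparison of plans loses a further $O(kB\sqrt{(\log n)/T})$.

A simulation needs the marginal utilities at no more than $N+1$ sets, namely the sets $K_j$ and one set $A'_{j_a}$, and at most $k$ more queries for its score. The training bound follows as in Theorem~\ref{thm:mon}. In one window, $\Pick$ is called at least $d$ times only if $d$ independent random cells are strictly decreasing. This has probability at most $1/d!$. So the expected number of calls per window is at most $\eu-1<2$.
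\end{proof}

\begin{corollary}\label{cor:non}
For non-monotone tasks, the ratio $1/\eu$ is achieved in each of the following settings.
\begin{enumerate}
\item[\rm(a)] A number $\kappa\ge\max\{1,B/\OPT\}$ is given. The time is polynomial in $n$, $k$ and $\kappa$.
\item[\rm(b)] In the empirical case, $p$ is given as a list of realizations with their probabilities, and the utilities can be evaluated. The time is polynomial in $n$, $k$, $m$ and the length of the list, whatever $B$ is.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $(1-1/k)^{k-1}\ge\eu^{-1+1/(2k)}\ge1/\eu+1/(7k)$. For (a), take $\epsilon=1/(7k\kappa)$.

For (b), compute $\nu=F(\emptyset)+\Ex\max_e\Delta(e\mid\emptyset)^+$. Then $\nu\le\OPT$ because $r\ge1$, and $\OPT\le k\nu$ by Lemma~\ref{lem:basic}(i). Replace each training simulation by its exact average over all tasks and realizations, using one common draw of the coins. The expectations of $\Gamma^t$, of $\hat\mu_e$ and of the scores, given the plan being simulated, are unchanged. The functions $\Gamma^t$ remain concave.

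For fixed coins, each of $\emptyset$, $A'_{j_a}$, $A'_{j_a}+e$ and $A_N$ is the output of a feasible policy, so its average utility lies in $[0,\OPT]$. The averages of $\Delta(e\mid A'_{j_a})$ and of the score therefore lie in $[-\OPT,\OPT]$. The average of $(w^j_e-\lambda)^+$ is at most $\nu$. The bound $B$ was used only to bound these three quantities, so it can be replaced by $k\nu\le k\,\OPT$. Now take $\epsilon=1/(7k^2)$.
\end{proof}

\section{Conclusion}
Replaying the initial set gives adaptive submodular meta-learning the ratios known for a single, fully adaptive task, for every division of the budget. For monotone tasks this determines the best constant achievable in polynomial time. For non-monotone tasks we do not prove a matching upper bound. In that case, if the prior is available only through samples, our training time also depends on $B/\OPT$. It would be useful to know whether that dependence and the enumeration of seeds can be avoided.

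\end{document}
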